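# The first-order error constant of a training-free diffusion model: nearly matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training-free diffusion model labels a Gaussian seed by integrating the probability flow ODE of a Gaussian mixture centered at $J$ training points in $\mathbb R^d$. Wang et al. proved that the Euler scheme with step $h$ has expected label error $O(dh)$, with a constant exponential in the squared radius $M^2$ of the data. We study how far this constant can be lowered when the spectrum of the shared covariance lies in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. For $M\ge2$, put
$$N=\min\{J,\ d,\ M^{2/3},\ (\log(e/h))^{1/3}\}.$$
We prove that the error is at most $\sqrt d\,h\exp(CN\log^2(MJ))$. If $\lambda_1<\lambda_2$ and $N$ is large, an explicit training set with at most $J$ points has error at least $h\exp(N/\log^4N)$. Thus every order of convergence below one holds with a quasi-polynomial constant, while order one can require a constant exponential in the number of training points. For $\lambda_1<\lambda_2$ and at most $d$ points in $[-1,1]^d$, the best first-order constant is $\exp(d^{1/3+o(1)})$ in both the $\ell_2$ and the $\ell_\infty$ norm.

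## 1. Introduction

The probability flow ODE [3] turns a Gaussian seed into a sample by a deterministic map. When the target is a Gaussian mixture centered at the training points, its score is explicit, and the map can be computed without a neural network. The method of [2] uses the resulting seed–sample pairs as labeled data for a one-step generator. For this purpose each computed label should be close to the exact label of the same seed.

Wang, Zhang, Yang, Bao, Cao and Zhang [1] analyzed this error for the Euler scheme. They obtained $Cdh$ in the $\ell_2$ norm and, for diagonal covariance, $C(1+\log d)h$ in the $\ell_\infty$ norm. For a fixed spectrum, their constant contains a Grönwall factor $\exp(\Theta(M^2))$, where $M$ is the Euclidean radius of the data. Their tests of the $\ell_\infty$ bound draw the data from a cube, where $M^2$ is of order $d$, and show no sign of this factor. One might therefore expect the factor to disappear after averaging over the seed, at least for small training sets.

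We show that it shrinks substantially but does not disappear. Throughout, the spectrum of the covariance lies in a fixed interval $[\lambda_1,\lambda_2]$, and $N$ is as in the abstract.

First, the expected error is at most $\sqrt d\,h\exp(CN\log^2(MJ))$ (Theorem 3.6). For polynomially many points, this lowers the exponent from $M^2$ to $M^{2/3}\log^2M$. It also shows that a quasi-polynomial number of steps gives accurate labels.

Second, if $\lambda_1<\lambda_2$, none of the four terms in $N$ can be improved by a power (Theorem 4.4). The example has $9n+9$ points, dimension $4n+6$ and radius $O(n^{3/2}\log^5n)$. For large $n$, its first-order constant exceeds $3^n$.

Third, if $\lambda_1<\lambda_2$, the worst-case constant for at most $d$ points in $[-1,1]^d$ is $\exp(d^{1/3+o(1)})$ (Corollary 4.5). Hence the logarithmic bound of [1] does not extend from a Euclidean ball to a cube.

Section 2 fixes the notation, Section 3 proves the upper bound, and Section 4 gives the construction.

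### 1.1. Related work on error amplification in diffusion models

For smoothed data of bounded support, Beyler and Bach [4] obtain local errors of order $\sqrt d$ and propagate them with a factor exponential in the squared radius. The same kind of factor appears in Lipschitz bounds for the flow map [5]. Gao et al. [6] compute it for Gaussian mixtures and stress that it does not give a lower bound. Brosse and Dalalyan [7] replace it by the amplification actually realized, which they treat as an a posteriori quantity. The polynomial guarantees in [9, 10] concern the law of the output, and so do not control labels. Liu, Olszewski and Xu [8] observe numerically that a few seeds near separatrices dominate the mean square Euler error. Such seeds also drive our lower bound.

Several tools are borrowed. We use the McMullen–Vitale inequality for the Wills functional [11, 12], length-squared sampling [13], and the principal error term of Euler's method [14, Sec. II.8]. Lemma 3.4 adapts the monotonicity of speed along convex gradient flows [17]. The density-level view of the Euler defect in Lemma 4.3 is developed in [15]. Creating exponentially many oscillations by repeated folding is familiar from depth separations for neural networks [16].

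## 2. Problem setting

Let $x_1,\dots,x_J\in\mathbb R^d$ be the training points, with repetitions allowed. The target is $J^{-1}\sum_j\mathcal N(x_j,\Sigma)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi$ for the standard Gaussian density. Expectations are over the seed $y\sim\mathcal N(0,I_d)$.

### 2.1. The training-free diffusion model

We use the ODE of [1] with time $s=1-t$, running from noise to data. Set
$$\Sigma_s=s^2\Sigma+(1-s)I,\qquad A_s=s\Sigma_s^{-1/2},\qquad A_s'=(1-\tfrac s2)\Sigma_s^{-3/2},\qquad Q_s=A_sA_s'.$$
For a state $z$, put $u=\Sigma_s^{-1/2}z$ and
$$\ell_j=\langle u,A_sx_j\rangle-\tfrac12|A_sx_j|^2,\qquad w_j=\frac{e^{\ell_j}}{\sum_ie^{\ell_i}}.$$
Let $m$ and $\Gamma$ be the mean and covariance of the training points under the weights $w_j$. The ODE is
$$z'=F(z,s):=\tfrac12\Sigma_s'\Sigma_s^{-1}z+(1-\tfrac s2)\Sigma_s^{-1}m,\qquad z(0)=y.\tag{2.1}$$
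In the variable $u$, it gives
$$u'=A_s'm,\qquad \ell_j'=\langle u,A_s'x_j\rangle-\langle x_j,Q_sx_j\rangle+\langle m,Q_sx_j\rangle.\tag{2.2}$$
The map $y\mapsto u(s)$ is a diffeomorphism. By the continuity equation, $u(s)$ has density $\mu_s=J^{-1}\sum_j\phi(\cdot-A_sx_j)$.

### 2.2. Exact and computed labels

The exact label is $T(y)=z(1)$. With $h=1/K$, the computed label is $T_K(y)=z^K$, where
$$z^{k+1}=z^k+hF(z^k,kh),\qquad z^0=y.$$

## 3. Upper bounds for the label error

Two questions guide this section.

- *How much does a single trajectory amplify local errors?*
- *How much Gaussian mass can the strongly amplifying trajectories carry?*

**Assumption 3.1.** We have $|x_j|\le M$ for all $j$, with $M\ge2$, and $\lambda_1I\preceq\Sigma\preceq\lambda_2I$ with $\lambda_1>0$.

Positive constants $c,C$ depend only on $\lambda_1,\lambda_2$ and may change from line to line. Each derivative of $A_s$ that we use is bounded. The eigenvalues of $A_s'$ are of order one, and those of $A_s$ and $Q_s$ are of order $s$. Put
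$$\Lambda=\log(MJ),\qquad N=\min\{J,\ d,\ M^{2/3},\ (\log eK)^{1/3}\}.$$

### 3.1. The error along one trajectory

Differentiating (2.1) gives $\nabla F=\frac12\Sigma_s'\Sigma_s^{-1}+H$, where $H=Q_s^{1/2}\Gamma Q_s^{1/2}\succeq0$. Along the exact trajectory, define
$$G(y)=\int_0^1\|H\|\,ds,\qquad L(y)=\int_0^1\operatorname{tr}H\,ds,\qquad V(y)=\int_0^1(\nabla_yz(s))^{-1}z''(s)\,ds.$$
Note that $0\le G\le L\le CM^2$.

**Lemma 3.2.** *Under Assumption 3.1,*
$$|T(y)-T_K(y)|\le M^C(1+|y|)\min\{1,he^{G(y)}\}.\tag{3.1}$$
*If $|y|\le M$, then also*
$$T_K(y)-T(y)=-\tfrac h2\nabla T(y)V(y)+O(e^{CM^2}h^2).\tag{3.2}$$

*Proof.* The field $F$ is a bounded linear map plus a term of size at most $CM$. So $z$ and the Euler polygon $\hat z$ stay in a ball of radius $C(M+|y|)$, which gives the first bound in (3.1). On this ball, a first or second derivative of $F$ containing $i$ time derivatives is at most $M^C(1+|y|)^i$. Hence the defect $\hat z'-F(\hat z,s)$ is at most $\delta=M^C(1+|y|)h$.

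The distance $\Delta=|\hat z-z|$ satisfies both
$$\Delta'\le(C+\|H\|+M^{C_1}\Delta)\Delta+\delta\qquad\text{and}\qquad\Delta'\le C\Delta+CM+\delta.$$
While $\Delta\le M^{-C_1}$, the first inequality gives $\Delta\le C_2\delta e^G$. If $C_2\delta e^G<M^{-C_1}$, this holds up to time 1. Otherwise, the second gives $\Delta\le C(M+\delta)\le M^C\delta e^G$. This proves (3.1).

For $|y|\le M$, we now have $\Delta\le e^{CM^2}h$ throughout. Taylor expansion on the $k$th step yields
$$(\hat z-z)'=\nabla F(z,s)(\hat z-z)-(s-kh)z''+O(e^{CM^2}h^2).$$
Apply variation of constants. The function $s\mapsto\nabla T(\nabla_yz(s))^{-1}z''(s)$ is $e^{CM^2}$-Lipschitz, so $s-kh$ can be replaced by its mean $h/2$ within the stated error. ∎

### 3.2. The expected amplification

Let $\xi(y)=u(1)-y=\int_0^1A_s'm\,ds$. For a compact set $\Xi$, let $\omega(\Xi)=\mathbb E\sup_{\xi\in\Xi}\langle y,\xi\rangle$ be its Gaussian width. The width is invariant under translation.

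**Lemma 3.3.** *For every compact $\Xi\subset\mathbb R^d$, we have $\mathbb E[e^L\mathbf 1_{\{\xi(y)\in\Xi\}}]\le e^{\omega(\Xi)}$.*

*Proof.* The Jacobian of the velocity in (2.2) is $A_s'\Gamma A_s$, whose trace is $\operatorname{tr}H$. Thus $e^L=\det\nabla_yu(1)$. After a change of variables, the expectation is at most
$$\int\sup_{\xi\in\Xi}\phi(u-\xi)\,du=\mathbb E\exp\sup_{\xi\in\Xi}\big(\langle y,\xi\rangle-\tfrac12|\xi|^2\big).$$
The McMullen–Vitale inequality [11, 12] states that the right side is at most $e^{\omega(\Xi)}$. ∎

We will cover the possible displacements $\xi$ by a few sets of small width. Call the intervals $[\sigma,2\sigma]$, with $\sigma=2^{-i}$ and $1\le i\le\lceil\log_2M\rceil$, *windows*. Divide each window into $k$ equal *blocks*, and let $\tau(s)$ be the right endpoint of the block containing $s$.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $\varrho^2\ge C\Lambda$ with $C$ large. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-c\varrho^2}$ on which $|y|\le\sqrt d+\varrho$ and, for every window and every $k\ge1$,*
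$$\int_\sigma^{2\sigma}|m(s)-m(\tau(s))|\,ds\le C\varrho/\sqrt k.\tag{3.3}$$

*Proof.* Let $\mathcal G$ be the event that $|y|\le\sqrt d+\varrho$ and that each window has a training point $x_*$ with
$$|\langle u(\sigma)-A_\sigma x_*,\,B_s(x_j-x_*)\rangle|\le\varrho|x_j-x_*|\tag{3.4}$$
for all $j$, all $s\in[0,1]$, and $B_s\in\{A_s',A_s''\}$.

For a unit vector $e$, the function $\sup_s|\langle y,B_se\rangle|$ is $C$-Lipschitz in $y$. Its mean is at most $C$, because it is bounded by $|\langle y,B_0e\rangle|+\int|\langle y,B_s'e\rangle|\,ds$. Since $u(\sigma)$ has density $\mu_\sigma$, Gaussian concentration and a union bound give the probability estimate.

*Localization.* Fix $y\in\mathcal G$ and a window. Replacing $x_j$ by $x_j-x_*$ and $u$ by $u-A_sx_*$ preserves the weights and (2.2). We may therefore take $x_*=0$.

Put $\zeta=u(s)-u(\sigma)$. Integrating (3.4) in $s$ gives
$$w_j\le e^{\ell_j}\le\exp\big(C\sigma|x_j|(\varrho+|\zeta|)-c\sigma^2|x_j|^2\big).$$
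As $\varrho^2\ge\log J$, it follows that $\sigma^2\sum_jw_j|x_j|^2\le C(\varrho+|\zeta|)^2$. Then $|\zeta'|\le C(\varrho+|\zeta|)/\sigma$. By Grönwall's inequality, throughout the window,
$$|\zeta|\le C\varrho,\qquad\sum_jw_j|x_j|^2\le C\varrho^2/\sigma^2.\tag{3.5}$$

*A monotone energy.* For $\tau,s$ in the window, set
$$\Psi(\tau,s)=\sum_jw_j(\tau)\big[\langle u(s),A_s'x_j\rangle-\langle x_j,Q_sx_j\rangle\big]+\tfrac12\langle m(\tau),Q_sm(\tau)\rangle.$$
By (3.4) and (3.5), $|\Psi|\le C\varrho^2/\sigma$ and $|\partial_s\Psi|\le C_0\varrho^2/\sigma^2$. By (2.2),
$$\partial_\tau\Psi\big|_{\tau=s}=\sum_jw_j'\ell_j'=\operatorname{Var}_w(\ell')\ge0.$$
So $\Psi_+(s)=\Psi(s,s)+C_0\varrho^2s/\sigma^2$ is nondecreasing, and its total increase is at most $C\varrho^2/\sigma$.

For $s\le\tau$, another use of (2.2) gives
$$\begin{aligned}\frac d{ds}\sum_jw_j(\tau)\log w_j(s)&=\Psi(\tau,s)-\Psi(s,s)-\tfrac12\big|Q_s^{1/2}(m(\tau)-m(s))\big|^2\\&\le\Psi_+(\tau)-\Psi_+(s)-c\sigma|m(\tau)-m(s)|^2.\end{aligned}$$
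The integral of the left side over a block $[\tau_0,\tau]$ is a relative entropy, so it is nonnegative. Therefore
$$\int_{\tau_0}^\tau|m(\tau)-m(s)|^2\,ds\le\frac Ck\big(\Psi_+(\tau)-\Psi_+(\tau_0)\big).$$
Summing over the blocks and applying Cauchy–Schwarz gives (3.3). ∎

The next lemma exploits the gap between $G$ and $L$. When the gap is large, Lemma 3.3 leaves a factor $e^{-(L-G)}$ to spare. When it is small, the weights concentrate near a line, and $m$ has a short description.

**Lemma 3.5.** *In the setting of Lemma 3.4, $\mathbb E[e^G\mathbf 1_{\mathcal G}]\le\exp(C\Lambda^{5/3}\varrho^{2/3})$.*

*Proof.* We may assume that the points do not all coincide. Put $\nu^2=\operatorname{tr}\Gamma-\|\Gamma\|$. Each ordered eigenvalue of $H$ is at least $cs$ times the corresponding eigenvalue of $\Gamma$, so
$$L-G\ge c\int_0^1s\,\nu(s)^2\,ds.\tag{3.6}$$

*A line through two training points.* At a fixed time, the principal axis through $m$ has weighted mean squared distance $\nu^2$ from the training points. Some $x_a$ lies within $\nu$ of this axis. Moving the axis to pass through $x_a$ shows that $S=\sum_jw_j(x_j-x_a)(x_j-x_a)^\top$ satisfies $\operatorname{tr}S-\|S\|\le2\nu^2$.

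As in [13], draw $i$ with probability $w_i|x_i-x_a|^2/\operatorname{tr}S$. The mean squared distance to the line through $x_a$ and $x_i$ has expectation
$$\operatorname{tr}S-\operatorname{tr}(S^2)/\operatorname{tr}S\le2(\operatorname{tr}S-\|S\|)\le4\nu^2.$$
Choose a line satisfying this bound, and let $\pi(s)$ be the projection of $m(s)$ onto it. Then $|\pi(s)|\le3M$.

Let $\mathcal K$ be the convex hull of the unit vectors that lie in the span of at most four training points, and let $\|\cdot\|_{\mathcal K}$ be its gauge. The vector $m-\pi$ is the weighted average of the residuals of the $x_j$ from the line. Each residual lies in the span of three training points. Hence
$$|m-\pi|\le\|m-\pi\|_{\mathcal K}\le2\nu.$$

*A piecewise constant approximation.* In each block, choose $\tilde s$ minimizing $|m(s)-m(\tau)|+2\nu(s)$, where $\tau$ is the right endpoint. Round $\pi(\tilde s)$ to a fixed grid of unit spacing on its line, and call the result $\alpha$. There are at most $CMJ^2$ possibilities for $\alpha$. Since $\pi(s)-\alpha$ lies in the span of four training points,
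$$\|m(s)-\alpha\|_{\mathcal K}\le2\nu(s)+|\pi(s)-\alpha|\le2|m(s)-m(\tau)|+6\nu(s)+1.$$
The interval preceding the windows has length at most $1/M$. There we take $\alpha=0$ and use $\|m\|_{\mathcal K}\le M$.

The resulting step function $\alpha(s)$ has at most $e^{Ck\Lambda^2}$ possible values. If $y\in\mathcal G$ and $L-G\le p$ with $p\ge1$, then (3.3), (3.6) and Cauchy–Schwarz give
$$\int_0^1\|m-\alpha\|_{\mathcal K}\,ds\le t_p:=C\big(\Lambda\varrho/\sqrt k+\sqrt{p\Lambda}\big).$$
Thus $\xi$ lies in one of $e^{Ck\Lambda^2}$ fixed translates of $t_p\mathcal K'$, where $\mathcal K'=\operatorname{conv}\bigcup_sA_s'\mathcal K$.

*Summation.* Let $\Pi$ be the projection onto one of the at most $J^4$ spans. As in Lemma 3.4, $\sup_s|\Pi A_s'y|$ is $C$-Lipschitz with mean at most $C$. Hence $\omega(\mathcal K')\le C\sqrt\Lambda$. Split $\mathcal G$ according to $p-1\le L-G<p$ and apply Lemma 3.3:
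$$\mathbb E[e^G\mathbf 1_{\mathcal G}]\le\sum_{p\ge1}\exp\big(1-p+Ck\Lambda^2+Ct_p\sqrt\Lambda\big)\le\exp\big(Ck\Lambda^2+C\Lambda^{3/2}\varrho/\sqrt k\big).$$
Take $k=\lceil(\varrho^2/\Lambda)^{1/3}\rceil$. ∎

### 3.3. The expected label error

**Theorem 3.6.** *Under Assumption 3.1, for every $K\ge1$,*
$$\mathbb E|T-T_K|\le\sqrt d\,h\exp\big(CN\log^2(MJ)\big).\tag{3.7}$$
*In particular, for every $\eta\in(0,1)$,*
$$\mathbb E|T-T_K|\le\sqrt d\,h^{1-\eta}\exp\big(C\eta^{-1/2}\log^3(MJ)\big).\tag{3.8}$$

*Proof.* Take $\varrho^2=C(\Lambda+\min\{M^2,\log eK\})$ with $C$ large. By (3.1) and Cauchy–Schwarz, the event $\mathcal G^c$ contributes at most
$$M^C\sqrt d\,h\min\{K,e^{CM^2}\}\,e^{-c\varrho^2}\le\sqrt d\,h.$$
The event $\mathcal G$ contributes at most $e^{C\Lambda}\sqrt d\,h\,\mathbb E[e^G\mathbf 1_{\mathcal G}]$. Lemma 3.5 bounds the last expectation by $\exp(C\Lambda^2\min\{M^2,\log eK\}^{1/3})$. It remains to bound it in terms of $d$ and of $J$.

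We have $|\xi|\le CM$, and this ball is covered by $(CM)^d$ unit balls, each of width at most $\sqrt d$. Lemma 3.3 gives $\mathbb Ee^G\le e^{Cd\log M}$.

The function $A_s'$ is analytic and bounded on a complex neighborhood of $[0,1]$ that depends only on $\lambda_1,\lambda_2$. It is therefore a matrix polynomial of degree $C\log M$ plus a remainder $E_s$ with $\|E_s\|\le1/M$. The polynomial contributes to $\xi$ a vector of length at most $CM$ in a fixed subspace of dimension at most $CJ\log M$. The remainder contributes a vector from a fixed set of width at most
$$\int_0^1\mathbb E\max_j\langle y,E_sx_j\rangle\,ds\le\sqrt{2\log J}.$$
The same covering argument gives $\mathbb Ee^G\le e^{CJ\log^2M}$. This proves (3.7).

Finally, Young's inequality gives $C\Lambda^2(\log eK)^{1/3}\le\eta\log K+C\eta^{-1/2}\Lambda^3$, which proves (3.8). ∎

## 4. A training set that nearly attains the bound

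Assume now that $\lambda_1<\lambda_2$. The training set will consist of a far point and a chain of pairs. A seed near the separatrix between the far point and the chain acquires a large displacement. The anisotropy then acts as a clock and passes the weight along the chain, one pair at a time. Each pair acts as a threshold gate, and every two gates triple the number of oscillations of the label.

### 4.1. The construction

Let $r_i(s)=s(\lambda_is^2+1-s)^{-1/2}$ and $\theta=r_2/r_1$. The function $\theta$ is smooth on $[0,1]$, with $\theta(0)=1$ and $\theta'<0$ on $(0,1]$. For a large integer $n$, set
$$b=\log n,\qquad R=n^{3/2}b^5,\qquad\kappa=\frac R{nb},\qquad\rho=nb^3,\qquad s_*=\frac1{nb^2}.$$

Name the coordinate vectors of $\mathbb R^{4n+6}$ as follows. There are two *clock* vectors $e_1,e_2$. The rest are *gate* vectors: $f_0,\dots,f_{n+1}$, then $g_1,\dots,g_{n+1}$, then $g_1',\dots,g_n'$, and $n+1$ spare vectors. Let $\Sigma$ equal $\lambda_2$ on $e_2$ and $\lambda_1$ on all other coordinates. Define $a_0=0$ and
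$$a_{n+2i-1}=f_{i-1}+2g_i+2f_i\quad(1\le i\le n+1),\qquad a_{n+2i}=2g_i+2g_i'-f_i\quad(1\le i\le n).$$
For $1\le k\le n$ and for $k=3n+2$, let $a_k$ be three times a spare vector of its own. Thus $|a_k|=3$ for $k\ge1$. Put
$$v=\theta(\tfrac13)\theta(\tfrac23)e_1-e_2,\qquad\vartheta=\frac{r_1(1/3)}{2r_1(2/3)},\qquad o_k=\vartheta b^2f_0\,\mathbf 1_{\{k=n+1\}}.$$
The training set consists of the *chain points*
$$x_{k,\pm}=k\kappa v\pm\rho a_k+o_k,\qquad0\le k\le3n+2,$$
and $3n+3$ copies of $x_{\rm far}=R(e_1+e_2)+b^2f_0$.

There are $9n+9$ points, all of norm at most $2R$. The chain points have $\ell_1$ norm $O(R/b)$. Let $q$ be the total weight of the copies of $x_{\rm far}$, so that $q(0)=1/3$. Let $W_k=w_{k,+}+w_{k,-}$ and $u_i=\langle u,e_i\rangle$.

For $\tau$ near $1/3$, define $\tau^\circ$ by $\theta(\tau)\theta(\tau^\circ)=\theta(\frac13)\theta(\frac23)$. It decreases with $\tau$. Fix $\delta\in(0,1/12)$ so small that $\tau^\circ\in[0.6,0.7]$ whenever $|\tau-\frac13|\le\delta$. Put $R_\pm=\frac R2r_1(\frac13\pm\delta)$. Inside the box of seeds $\mathcal B=[-2b,2b]^{4n+6}$, define
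$$\mathcal B_-=\{u_1(1)\le R_-\},\qquad\mathcal S=\{R_-\le u_1(1)\le R_+\},\qquad\mathcal B_+=\{u_1(1)\ge R_+\}.$$
On $\mathcal S$, define the continuous function $\tau=\tau(y)$ by $u_1(1)=\frac R2r_1(\tau)$.

All statements below are for sufficiently large $n$. In Section 4.2, the symbols $O(\cdot)$ and $o(\cdot)$ are uniform in the seed, the time and the index $k$.

### 4.2. Folding of the exact labels

**Lemma 4.1.** *For $y\in\mathcal S$, $s\in[s_*,1]$ and $i=1,2$,*
$$u_i(s)=\tfrac R2r_i(s\wedge\tau)+o(Rs).$$
*Moreover, $q(s)\le e^{-n}$ for $s\ge1/2$.*

*Proof.* Let $y\in\mathcal B$, and put $P_i=u_i-\frac R2r_i$ and $D=P_1+\theta P_2$. For $s\ge s_*$ we have $\|u\|_\infty\le CRs$, so every chain point has $|\ell_{k,\pm}|\le CR^2s^2/b$. Consequently,
$$P_i'=Rr_i'(q-\tfrac12)+O(R/b),\qquad\log\frac q{1-q}=Rr_1D+O(R^2s^2/b).\tag{4.1}$$
The first identity holds at all times, and the second for $s\ge s_*$. Let $\tau_0$ be the first time $s\ge s_*$ with $|D|\ge Rs/\sqrt b$, or $\tau_0=1$ if there is none.

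*Before $\tau_0$.* With $\gamma=r_2'/r_1'>0$, (4.1) gives $P_2'=\gamma P_1'+O(R/b)$. Integrate by parts, using $|P_i|\le CRs_*$ on $[0,s_*]$ and $|P_i(0)|\le2b$. For $s\ge s_*$, this yields
$$(1+\theta\gamma)P_1=D+O\Big(Rs/b+\int_{s_*}^s|P_1|\Big).$$
If $\tau_0>s_*$, Grönwall's inequality gives $|P_1|+|P_2|\le CRs/\sqrt b$ on $[s_*,\tau_0]$. In all cases $P_i(\tau_0)=o(R)$.

*After $\tau_0$.* Whenever $|D|\ge Rs/\sqrt b$, (4.1) gives $|q-\mathbf 1_{\{D>0\}}|\le e^{-n}$. Also,
$$D'=R(r_1'+\theta r_2')(q-\tfrac12)+\theta'P_2+o(R).$$
Here $|P_2|\le\frac R2r_2+o(R)$ and $|\theta'|r_2=\theta^2r_1'-\theta r_2'\le r_1'$. Thus $|D|'\ge\frac R2\theta r_2'-o(R)\ge cR$. The inequality $|D|\ge Rs/\sqrt b$ and the sign of $D$ therefore persist.

If $\tau_0=1$ or $D(\tau_0)>0$, it follows that $u_1(1)\ge\frac R2r_1(1)-o(R)$, so $y\notin\mathcal S$. Otherwise $q\le e^{-n}$ and $u_i'=O(R/b)$ after $\tau_0$. For $y\in\mathcal S$ this gives $\tau_0=\tau+o(1)$, and the lemma follows. ∎

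Write $T^*=\langle T,f_{n+1}\rangle$ for the output coordinate of the label.

**Lemma 4.2.** *Along every continuous path in $\mathcal B$ from $\mathcal B_-$ to $\mathcal B_+$, the total variation of $T^*$ is at least $3^n$.*

*Proof.* We first describe the trajectory of a seed $y\in\mathcal S$.

*Step 1: the clock.* Let $X(s)=\langle u,A_sv\rangle/(\kappa|A_sv|^2)$. By Lemma 4.1, $X=nb(\bar X+o(1))$ on $[s_*,1]$, where
$$\bar X(s)=\frac{r_1(s\wedge\tau)\,r_1(s)}{2|A_sv|^2}\Big[\theta(\tfrac13)\theta(\tfrac23)-\theta(s\wedge\tau)\theta(s)\Big].$$
The prefactor is of order one. The bracket increases strictly and has a simple zero at $\tau^\circ$. On $[1/2,1]$ we have $u_i'=o(R)$, so also $X'=nb(\bar X'+o(1))$.

It follows that $X\le-cnb$ on $[s_*,1/2]$. Later, $X$ crosses $[0,4n]$ exactly once, at times $\tau^\circ+o(1)$, with speed $(1+o(1))nb\bar X'(\tau^\circ)$. For $1\le k\le3n+2$, the set
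$$I_k=\{s\ge s_*:\ |X(s)-k|\le\tfrac12+\tfrac1b\}$$
is therefore an interval of length $(1+o(1))/(nb\bar X'(\tau^\circ))$.

*Step 2: one pair at a time.* With $\zeta_k=\langle u-r_1o_k,a_k\rangle$,
$$\ell_{k,\pm}=\kappa^2|A_sv|^2\big(kX-\tfrac{k^2}2\big)-\tfrac12\rho^2r_1^2|a_k|^2\pm\rho r_1\zeta_k+\big(r_1\langle u,o_k\rangle-\tfrac12r_1^2|o_k|^2\big).$$
Assume provisionally that all gate coordinates of $u$ are at most $b^3$ in absolute value. The spare coordinate of the last pair is exempt from the start of $I_{3n+2}$ onward. Apart from this exemption, the last two terms above are $O(nb^6s)$. Recall that $\kappa^2=nb^8$.

On $[s_*,1/2]$, for $k\ge1$, we get
$$\ell_{k,\pm}-\ell_{0,+}\le-cn^2b^9s^2+Cnb^6s\le-cb^5.$$
On $[1/2,1]$ we have three comparisons.

- If $k\ge1$ and $X\le k-\frac12-\frac1b$, then $\ell_{k,\pm}\le\ell_{k-1,+}-cnb^7$.
- If $1\le k\le3n+1$ and $X\ge k+\frac12+\frac1b$, then $\ell_{k,\pm}\le\max_\pm\ell_{k+1,\pm}-cnb^7$. This needs no bound on $\zeta_{k+1}$.
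- If $X\ge n$, then $\ell_{0,\pm}\le\ell_{n,+}-cn^3b^8$.

Hence $W_k\le e^{-cb^5}$ on $[s_*,1]\setminus I_k$ for $1\le k\le3n+1$. The same bound holds for the last pair from $s_*$ until $I_{3n+2}$ begins.

Each gate coordinate occurs in at most three of the $a_k$. Every nonexempt coordinate is therefore at most
$$2b+Cb^2+C\rho\big(s_*+\tfrac1{nb}+e^{-cb^5}\big)=O(b^2).$$
By continuity, the provisional assumption never fails. In particular, for $n+1\le k\le3n+1$, we have $W_k=1-o(1)$ on the part of $I_k$ where $|X-k|\le\frac12-\frac1b$.

*Step 3: each pair is a gate.* Define
$$B=\frac{b^2r_1'(\tau^\circ)}{\bar X'(\tau^\circ)},\qquad p_k(s)=\frac\rho B\int_0^sr_1'W_k\tanh(\rho r_1\zeta_k),\qquad p_k=p_k(1).$$
These are continuous in $y$, and $B$ is of order $b^2$. For $n+1\le k\le3n+1$, the measure $(\rho/B)r_1'W_k\,ds$ has mass $1+o(1)$. All but $o(1)$ of it lies in $I_k\setminus(I_{k-1}\cup I_{k+1})$.

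By (2.2), the vectors $\pm\rho a_k$ displace $u(s)$ by exactly $Bp_k(s)a_k$. For $s\ge1/2$, Lemma 4.1 gives $\int_0^sr_1'q=\frac12r_1(\tau)+o(1)$. So the far point and the offset together displace the $f_0$ coordinate by $b^2(\frac12r_1(\tau)+o(1))$. The seed coordinates are $o(B)$. Taking inner products with $a_k$, we obtain
$$\zeta_k(s)/B=\iota_k+9p_k(s)+o(1)\qquad(s\in I_k),$$
where the inputs are
$$\iota_{n+1}=\frac{b^2}B\Big(\frac{r_1(\tau)}2-\vartheta r_1(\tau^\circ)\Big),\qquad\iota_{n+2i}=2p_{n+2i-1},\qquad\iota_{n+2i+1}=2p_{n+2i-1}-p_{n+2i}.$$
At the start of $I_k$ we have $p_k(s)=o(1)$, and $p_k'(s)$ always has the sign of $\zeta_k$. If $|\iota_k|\ge\varepsilon$ for a fixed $\varepsilon>0$, then $\zeta_k$ keeps the sign of $\iota_k$, and $|\zeta_k|\ge\varepsilon B/2$ throughout $I_k$. Thus
$$|\iota_k|\ge\varepsilon\quad\Longrightarrow\quad p_k=\operatorname{sign}\iota_k+o(1).\tag{4.2}$$

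*Step 4: tripling.* Say that $p_k$ *sweeps* an arc if it is at most $-0.9$ at one end and at least $0.9$ at the other. The given path contains an arc in $\mathcal S$ on which $\tau$ runs from $\frac13-\delta$ to $\frac13+\delta$. The expression $\frac12r_1(\tau)-\vartheta r_1(\tau^\circ)$ increases strictly and vanishes at $\tau=1/3$. By (4.2), $p_{n+1}$ sweeps this arc.

Suppose that $p_{n+2i-1}$ sweeps an arc, where $i\le n$. Choose four successive points on it with the values in the first row below. The other rows follow from (4.2), up to $o(1)$.

| $p_{n+2i-1}$ | $-0.9$ | $-0.25$ | $0.25$ | $0.9$ |
|---|---|---|---|---|
| $p_{n+2i}$ | $-1$ | $-1$ | $1$ | $1$ |
| $\iota_{n+2i+1}$ | $-0.8$ | $0.5$ | $-0.5$ | $0.8$ |
| $p_{n+2i+1}$ | $-1$ | $1$ | $-1$ | $1$ |

So $p_{n+2i+1}$ sweeps three subarcs with disjoint interiors. The first row is exact, so errors do not accumulate. By induction, $p_{3n+1}$ sweeps $3^n$ arcs with disjoint interiors. Since $T^*=\sqrt{\lambda_1}\,(2Bp_{3n+1}+O(b))$, it varies by at least 1 on each of them. ∎

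### 4.3. The Euler error across the folds

By (3.2), the Euler scheme moves the seed by $-\frac h2V$ to first order. We show that this motion carries mass across the folds. Write $\operatorname{div}_\phi V=\phi^{-1}\operatorname{div}(\phi V)$. From now on, the seed is not restricted to $\mathcal B$.

**Lemma 4.3.** *We have $\|V\|_{L^2}+\|\operatorname{div}_\phi V\|_{L^2}\le R^C$ and $\mathbb E[q(1)\operatorname{div}_\phi V]\le-cR$.*

*Proof.* Regard $\mathcal A=\Sigma_s^{-1/2}z''$ as a function of $(u,s)$. By (2.2),
$$\mathcal A=A_s'\sum_jw_j(x_j-m)\ell_j'+E_1m+E_2u,$$
where $E_1(s),E_2(s)$ are bounded matrices. We have $V=\int_0^1(\nabla_yu(s))^{-1}\mathcal A\,ds$. Since the flow carries $\phi$ to $\mu_s$, it preserves weighted divergence:
$$\operatorname{div}_\phi V=\int_0^1\Theta_s\,ds,\qquad\Theta_s=\mu_s^{-1}\operatorname{div}(\mu_s\mathcal A)=\operatorname{div}\mathcal A-\langle\mathcal A,u-A_sm\rangle,$$
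with the right side evaluated at $u(s)$.

*Uniform bounds.* Put $\bar R=|x_{\rm far}|$ and $\varsigma=\bar Rs$, and let
$$Z=1+\varsigma+|y|/\sqrt n+R^{-1}\max_j|\langle y,A_s'x_j\rangle|.$$
Each fixed $L^p$ norm of $Z$ is $O(1+\varsigma)$. Indeed, the chain points contribute only $O(\sqrt{\log n}/b)=o(1)$ to the last term. Using $|u-y|\le C\varsigma$, and taking gradients in $u$, we have
$$|\langle u,A_s'x_j\rangle|+|\ell_j'|\le CRZ,\quad|\nabla\log w_j|\le C\varsigma,\quad s\operatorname{tr}\Gamma\le CR\varsigma,\quad|\nabla\ell_j'|\le CR(1+\varsigma^2).$$
These give $|\mathcal A|\le CR^2Z$ and $|\Theta_s|\le CR^2Z^2$. The terms $E_1m+E_2u$ contribute only $O(R\sqrt n\,Z^2)$ to $\Theta_s$. Since $\nabla F\succeq-CI$, we also have $\|(\nabla_yu(s))^{-1}\|\le C$. The first assertion follows.

Next, $\mathbb E\min\{q,1-q\}$ is the Bayes error for deciding whether a sample of $\mu_s$ comes from $x_{\rm far}$. A half-space test bounds it by $Ce^{-c\varsigma^2}$. We also have $|q'|\le CRZ\,q(1-q)$ and $|\nabla q|\le C\varsigma\,q(1-q)$. Hölder's inequality and integration by parts give
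$$\|q(1)-q(s)\|_{L^2}\le Ce^{-c\varsigma^2},\qquad|\mathbb E[q(s)\Theta_s]|=|\mathbb E\langle\nabla q,\mathcal A\rangle|\le CR^2e^{-c\varsigma^2}.\tag{4.3}$$
Consequently,
$$|\mathbb E[q(1)\Theta_s]|\le CR^2e^{-c\varsigma^2}.\tag{4.4}$$

*The limit at fixed $\varsigma$.* Let $n\to\infty$ with $\varsigma$ bounded. Then $A_s'=I+O(1/R)$. Uniformly over the chain points, the quantities $x_j/\bar R$, $\ell_j$ and $\ell_j'/\bar R$ tend to zero in probability, as do the gradients of the last two. The chain therefore acts as one point at the origin, of prior weight $2/3$.

Compare with the scalar flow
$$\dot U=\bar q,\qquad\log\frac{\bar q}{1-\bar q}=\varsigma U-\frac{\varsigma^2}2-\log2,\qquad U(0)=\langle y,x_{\rm far}\rangle/\bar R,$$
where dots denote derivatives in $\varsigma$. Its density is that of $\bar\mu_\varsigma=\frac23\mathcal N(0,1)+\frac13\mathcal N(\varsigma,1)$. By Grönwall's inequality and the formula for $\Theta_s$, the differences
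$$\langle u,x_{\rm far}\rangle/\bar R-U,\qquad q-\bar q,\qquad\bar R^{-2}\Theta_s-\bar\mu_\varsigma^{-1}\partial_U(\bar\mu_\varsigma\ddot U)$$
tend to zero in probability. The moment bounds give convergence in $L^2$.

The scalar flow preserves quantiles. Let $U_*(\varsigma)$ be the $2/3$-quantile of $\bar\mu_\varsigma$. As $\varsigma\to\infty$, $\bar q$ tends to 1 on trajectories above $U_*$ and to 0 on those below. The first bound in (4.3) is uniform in $n$, so it allows us to replace $q(1)$ by this indicator in the limit. Hence
$$\bar R^{-2}\mathbb E[q(1)\Theta_s]\longrightarrow\int_{U_*}^\infty\partial_U(\bar\mu_\varsigma\ddot U)\,dU=-\bar\mu_\varsigma(U_*)\ddot U_*.$$
By (4.4) and dominated convergence,
$$\bar R^{-1}\mathbb E[q(1)\operatorname{div}_\phi V]\longrightarrow-\int_0^\infty\bar\mu_\varsigma(U_*)\ddot U_*\,d\varsigma.$$

*The sign.* It remains to show that $\ddot U_*>0$. Let $\bar\Phi$ be the Gaussian tail function. The quantile equation reads $2\bar\Phi(U_*)=\bar\Phi(\varsigma-U_*)$, so $U_*>\varsigma/2$. The log-odds $l$ along $U_*$ therefore satisfy $l\ge-\log2$. Moreover,
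$$e^l=\frac{(\phi/\bar\Phi)(\varsigma-U_*)}{(\phi/\bar\Phi)(U_*)}<1,$$
because the Gaussian hazard rate is increasing. Thus $\bar q<1/2$ along $U_*$.

Differentiation gives $\ddot l=2\bar q-1+\varsigma\bar q(1-\bar q)\dot l$. If $\dot l\le0$ at some time, then $\ddot l<0$ from that time on, and $l\to-\infty$. This is impossible. So $\dot l>0$, and $\ddot U_*=\bar q(1-\bar q)\dot l>0$. ∎

**Theorem 4.4.** *Fix $0<\lambda_1<\lambda_2$. For large $n$ and every $K\ge e^{CR^2}$, the training set of Section 4.1 satisfies*
$$\mathbb E|\langle T_K-T,f_{n+1}\rangle|\ge cR\,3^nh.\tag{4.5}$$
*Consequently, there is $N_0=N_0(\lambda_1,\lambda_2)$ with the following property. For all $J,d,M,K$ with $N\ge N_0$, there are at most $J$ points in the ball of radius $M$ in $\mathbb R^d$, and a diagonal $\Sigma$ with entries in $\{\lambda_1,\lambda_2\}$, such that*
$$\mathbb E|T-T_K|\ge\mathbb E\|T-T_K\|_\infty\ge h\exp(N/\log^4N).$$

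*Proof.* For $y\in\mathcal B$, let $\mathcal V(y)$ be the infimum of the total variation of $T^*$ over paths in $\mathcal B$ from $\mathcal B_-$ to $y$. Set $\psi=\min\{1,3^{-n}\mathcal V\}$. Then $\psi=0$ on $\mathcal B_-$, and $\psi=1$ on $\mathcal B_+$ by Lemma 4.2. Appending a segment to a path shows that $\psi$ is Lipschitz and that, almost everywhere,
$$|\langle\nabla\psi,V\rangle|\le3^{-n}|\langle\nabla T^*,V\rangle|.\tag{4.6}$$

Let $\chi(y)=\min\{1,(2-\|y\|_\infty/b)_+\}$, a cutoff supported in $\mathcal B$. It equals 1 outside an event of probability $e^{-cb^2}$.

Fix a small $\varepsilon>0$. Outside an event of probability $e^{-cR^2}$, the point $u(1)$ is within $\varepsilon R$ of some $A_1x_j$. If $x_j$ is a chain point, then $u_1(1)<R_-$ and $q(1)\le e^{-cR^2}$. If it is the far point, then $u_1(1)>R_+$ and $1-q(1)\le e^{-cR^2}$. Hence
$$\|\chi\psi-q(1)\|_{L^2}+\|\nabla\chi\|_{L^2}\le e^{-cb^2}.$$
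Integration by parts and Lemma 4.3 give
$$\mathbb E[\chi\langle\nabla\psi,V\rangle]=-\mathbb E[\chi\psi\operatorname{div}_\phi V]-\mathbb E[\psi\langle\nabla\chi,V\rangle]\ge cR-R^Ce^{-cb^2}.$$
The last term tends to zero. By (4.6), $\mathbb E[\chi|\langle\nabla T^*,V\rangle|]\ge cR3^n$. Since $|y|\le2R$ on $\mathcal B$, the expansion (3.2) applies with $M=2R$ and proves (4.5).

For the second assertion, take $n=\lceil N/\log^4N\rceil$. Then $n=o(N)$ and $R=O(N^{3/2}/\log N)$. For large $N$ we therefore have
$$9n+9\le J,\qquad4n+6\le d,\qquad2R\le M,\qquad e^{CR^2}\le K.$$
Pad the points with zero coordinates. These decouple in both the ODE and the Euler scheme, so (4.5) applies. ∎

**Corollary 4.5.** *Fix $0<\lambda_1<\lambda_2$ and $p\in\{2,\infty\}$. Let $C_d$ be the smallest constant such that $\mathbb E\|T-T_K\|_p\le C_dh$ for every $K$, every training set of at most $d$ points in $[-1,1]^d$, and every diagonal $\Sigma$ with entries in $[\lambda_1,\lambda_2]$. For large $d$,*
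$$\exp\big(d^{1/3}/\log^4d\big)\le C_d\le\exp\big(Cd^{1/3}\log^2d\big).$$

*Proof.* The upper bound is Theorem 3.6 with $M=\sqrt d$.

For the lower bound, take $n=\lceil d^{1/3}/\log^4d\rceil$. Suppose a coordinate of the construction has maximal absolute value $t$ over the training points. Replace its basis vector by the normalized sum of $\lceil t^2\rceil$ new basis vectors with the same eigenvalue. This isometry puts the points in a unit cube of dimension $O(R^2+n\rho^2)\le d$. Pad with zeros as before.

Projected onto the image of the isometry, the ODE and the Euler scheme are the original ones, with a standard Gaussian seed. The image of $f_{n+1}$ has $\ell_1$ norm $O(\rho)$. For large $K$, (4.5) gives
$$\mathbb E\|T-T_K\|_\infty\ge c(R/\rho)3^nh\ge3^nh.\qquad∎$$

### 4.4. Discussion of the bounds

**The exponent $2/3$.** The same balance appears in both proofs, up to logarithms. In the upper bound, describing $k$ blocks costs $k$ and leaves a set of width $M/\sqrt k$. In the construction, each of $n$ gates is active for time $1/n$, so it needs length $n$ to displace the state by a constant. The clock must overcome the resulting advantage of the active pair, which requires spacing $\sqrt n$ between pairs. The chain then has length $n^{3/2}$.

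**Scope.** If $\lambda_1<\lambda_2$, $\log(MJ)=N^{o(1)}$ and $\log d\le N$, the two theorems identify the worst-case error as $h\exp(N^{1+o(1)})$ as $N\to\infty$. The lower bound concerns the first-order constant. It is attained at very small steps, where the error itself is small, consistently with (3.8). Repeated points are not essential: for fixed $K$, a small perturbation separates them and preserves the bound, by Fatou's lemma.

## 5. Conclusion

For covariances with spectrum in a fixed nondegenerate interval, the first-order label error constant is governed by $\min\{J,d,M^{2/3},(\log eK)^{1/3}\}$, up to a factor $\sqrt d$ and logarithmic factors in the exponent. Averaging over the seed removes most of the Grönwall factor in [1]. What remains can still be exponential in the size of the training set, although any fixed loss in the order of convergence makes the constant quasi-polynomial.

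Two questions are left open. Our clock needs two distinct eigenvalues, and we do not know the best first-order constant for $\Sigma=\lambda I$. We have also not tracked the dependence on $\lambda_1$ as it tends to zero.

## References

[1] P. Wang, Z. Zhang, M. Yang, F. Bao, Y. Cao and G. Zhang, *Error estimates of a training-free diffusion model for high-dimensional sampling*, arXiv:2601.19740, 2026.

[2] Y. Liu, M. Yang, Z. Zhang, F. Bao, Y. Cao and G. Zhang, *Diffusion-model-assisted supervised learning of generative models for density estimation*, J. Mach. Learn. Model. Comput., 5 (2024).

[3] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, *Score-based generative modeling through stochastic differential equations*, ICLR, 2021.

[4] E. Beyler and F. Bach, *Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance*, arXiv:2508.03210, 2025.

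[5] D. Mikulincer and Y. Shenfeld, *On the Lipschitz properties of transportation along heat flows*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2327, Springer, 2023, pp. 269–290.

[6] W. Gao, M. Li, L. Shi and H. Zhou, *A quantitative approximation framework for flow distillation in diffusion models*, arXiv:2606.03820, 2026.

[7] N. Brosse and A. S. Dalalyan, *Universal local error and realized amplification for the first-order EDM predictor*, arXiv:2610.10190, 2026.

[8] Z. Liu, J. Olszewski and J. Xu, *Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets*, arXiv:2611.18343, 2026.

[9] G. Li, Y. Wei, Y. Chi and Y. Chen, *A sharp convergence theory for the probability flow ODEs of diffusion models*, arXiv:2408.02320, 2024.

[10] K. Gatmiry, S. Chen and A. Salim, *High-accuracy and dimension-free sampling with diffusions*, arXiv:2601.10708, 2026.

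[11] P. McMullen, *Inequalities between intrinsic volumes*, Monatsh. Math., 111 (1991), pp. 47–53.

[12] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., 24 (1996), pp. 2172–2178.

[13] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[14] E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed., Springer, 1993.

[15] E. Obzherin and V. Khrulkov, *Density-level backward error for low-NFE generative flows*, arXiv:2610.29475, 2026.

[16] M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.

[17] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
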